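# How coarse can the grid be? Sharp thresholds and minimax rates for long memory under round-off error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rounding a Gaussian long memory process leaves its Hurst exponent $H$ unchanged, however coarse the grid. We ask when a sample of length $n$ still reveals it. Let the process have unit variance and let the grid step satisfy $\delta^2/(8\log n)\to a$, so that a fraction $n^{-a+o(1)}$ of the rounded values is nonzero. We show that long memory can be detected, and $H$ estimated semiparametrically, if $a<\max\{1/2,2H-1\}$. Neither is possible above this threshold. Below it we find the minimax rate for $H$, up to constants when $H\ne3/4$. On a fixed grid it equals the rate for unrounded data. Rounded fractional Gaussian noise has a further threshold, $a=4^{H-1}$, above which the whole sample is asymptotically i.i.d. in total variation. The lower bounds come from a normal comparison inequality that is quadratic in the correlations.

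## 1 Introduction

A recorded time series takes its values on a grid. When the grid is coarse compared with the fluctuations of the series, most of the record consists of zeros.

La Spada and Lillo (2011), henceforth LL, studied the effect of such rounding on a Gaussian long memory process, building on Dittmann and Granger (2002). They proved that the Hurst exponent survives on every grid, and that the autocorrelation at large lags is multiplied by an explicit factor $\kappa$. They also found that the local Whittle estimator and Detrended Fluctuation Analysis (DFA) underestimate $H$, increasingly so as the grid coarsens. This raises a question that, to our knowledge, has not been asked. Does a coarse grid remove the information about $H$ from a finite sample, or does it only defeat these estimators?

For unrounded data with second-order smoothness $\beta$, the benchmark rate is $n^{-\beta/(2\beta+1)}$ (Giraitis, Robinson and Samarov (1997), Soulier (2009)). On a fixed grid, the bound that LL obtain from the method of Dalla, Giraitis and Hidalgo (2006) gives the local Whittle estimator a rate no better than $n^{-1/5}$. Clausel et al. (2014) analyze wavelet estimators for Hermite polynomials of Gaussian processes. Cheng and Chen (2026) show that a fixed one-bit quantizer costs only a constant factor in Toeplitz covariance estimation near white noise. None of these works lets the quantizer become coarse.

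On a coarse grid the data are exceedances of a high level. These are usually compared with independent exceedances through the inequality of Berman (1964) and its extension to arbitrary events (see Piterbarg (2023), Proposition 1). Holst and Janson (1990) treat their number by the Stein–Chen method. These bounds are linear in the covariances. For the full pattern of exceedances of fractional Gaussian noise, the comparison inequality gives asymptotic independence when $a>H$, which we show is not sharp.

We find three thresholds for $a$.

- At $2H-1$, the expected periodogram and the expected DFA function become those of white noise.
- At $\max\{1/2,2H-1\}$, long memory becomes undetectable by any method.
- At a third threshold, equal to $4^{H-1}$ for fractional Gaussian noise, all dependence becomes undetectable.

Below the second threshold we construct an estimator and prove its rate optimal. The rate depends on the grid only through the factor $\kappa$ of LL.

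Section 2 defines the processes. Section 3 gives the comparison inequality and the thresholds, Section 4 treats estimation, and Section 5 concludes. All proofs are in the appendices.

## 2 Long memory processes

Let $X(t)$ be a centered stationary Gaussian process with unit variance and autocorrelation $\rho$. Write $\Sigma_n(\rho)=(\rho(s-t))_{s,t\le n}$ and $\alpha=2-2H$.

**Definition 1.** We call $\rho$ *$M$-nondegenerate* if $\Sigma_n(\rho)\succeq M^{-1}I$ for all $n$, and *nondegenerate* if this holds for some $M$. For $H\in(1/2,1)$ and $\beta>0$, the class $\mathcal P(H,\beta,M)$ consists of the $M$-nondegenerate $\rho$ such that, for some $A\in[M^{-1},M]$,

$$|\rho(k)-Ak^{-\alpha}|\le Mk^{-\alpha-\beta},\qquad k\ge1. \tag{1}$$

Condition (1) is the one LL use for DFA. Our lower bounds for estimation are local, and hold around any process whose spectral density satisfies

$$f(\omega)\ge c|\omega|^{1-2H},\qquad 0<|\omega|\le\pi. \tag{2}$$

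Fractional Gaussian noise (fGn) and fARIMA$(0,H-\frac12,0)$ lie in $\mathcal P(H,2,M)$ for large $M$ and satisfy (2). For arbitrary $\beta$, an example is $\rho(k)=Ak^{-\alpha}$, $k\ge1$, with $A$ small.

## 3 The discretized process

We observe $X_d(t)=\delta[X(t)/\delta]$ for $t=1,\dots,n$, where $[\cdot]$ is the nearest integer. Let $P_\rho^n$ be the law of this sample, and let TV denote total variation distance.

Put $\chi=\delta^{-2}$, $D_d=\mathbb EX_d(t)^2$ and $u=\max\{1,\delta/2\}$. LL show that the autocorrelation of $X_d$ satisfies $\rho_d(k)\sim\kappa\rho(k)$, where

$$\kappa=\frac{(\mathbb E\,X(t)X_d(t))^2}{D_d}=\frac{\vartheta_2(0,e^{-1/2\chi})^2}{2\pi\chi D_d}.$$

Uniformly in $\delta$ we have $\kappa\asymp ue^{-u^2/2}$ (Appendix A).

**Assumption 1.** The step $\delta=\delta_n$ satisfies $\delta_n^2/(8\log n)\to a\in[0,\infty)$.

This assumption is in force for every asymptotic statement. It implies that $\kappa$ and $\mathbb P(X_d(t)\ne0)$ both equal $n^{-a+o(1)}$. A fixed grid has $a=0$.

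### 3.1 Autocovariance and autocorrelation function

**Proposition 1.** *Let $\rho\in\mathcal P(H,\beta,M)$. Then $\sum_{0<k<n}|\rho_d(k)|$ tends to $0$ if $a>2H-1$, and to $\infty$ if $a<2H-1$.*

For $a>2H-1$, the covariance matrix of the rounded sample is therefore $D_d(I+o(1))$ in operator norm. Every nonnegative quadratic form then has asymptotically the same expectation as under white noise. This applies to the periodogram at all frequencies, and to the squared DFA function at all box sizes.

### 3.2 A comparison inequality

**Theorem 1.** *Let $\Sigma,\Sigma'\succeq M^{-1}I$ be $n\times n$ correlation matrices. Let $P,P'$ be the laws of the corresponding centered Gaussian vectors after rounding with any step $\delta$. Put $r_{st}=\max\{|\Sigma_{st}|,|\Sigma'_{st}|\}$. Then*

$$\mathrm{TV}(P,P')^2\le\sum_y\Big(\sqrt{P(y)}-\sqrt{P'(y)}\Big)^2\le C_M\,u^2\sum_{s<t}(\Sigma_{st}-\Sigma'_{st})^2\,e^{-u^2/(1+r_{st})}.$$

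The exponential is the one in Berman's inequality, but the differences of correlations are squared. No upper bound on the spectrum is assumed, which matters under long memory.

**Corollary 1.** *Let $\rho,\rho'$ be nondegenerate and $O(k^{-\alpha'})$, with $0<\alpha'<1$. Suppose $|\rho(k)|,|\rho'(k)|\le r$ at every lag where they differ. If $a>\max\{1-\alpha',(1+r)/2\}$, then $\mathrm{TV}(P^n_\rho,P^n_{\rho'})\to0$.*

### 3.3 Detection thresholds

Define

$$a_*(H)=\max\{\tfrac12,\,2H-1\}.$$

Finitely supported autocorrelations are those of moving averages of finite order.

**Theorem 2.** *Let $\rho\in\mathcal P(H,\beta,M)$.*

*(i) If $a<a_*(H)$, then $\mathrm{TV}(P^n_\rho,P^n_{\rho'})\to1$ for every nondegenerate, finitely supported $\rho'$.*

*(ii) If $a>a_*(H)$, there is such a $\rho'$, not depending on $n$, for which $\mathrm{TV}(P^n_\rho,P^n_{\rho'})\to0$.*

Dependence at short lags can outlast long memory. Let $P_0^n$ be the law of rounded Gaussian white noise, and put

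$$\rho^*=\max_{k\ge1}|\rho(k)|,\qquad a_0(\rho)=\max\Big\{2H-1,\frac{1+\rho^*}2\Big\}.$$

**Theorem 3.** *Let $\rho\in\mathcal P(H,\beta,M)$. Then $\mathrm{TV}(P^n_\rho,P^n_0)$ tends to $1$ if $a<a_0(\rho)$, and to $0$ if $a>a_0(\rho)$.*

For fGn, $\rho^*=2^{2H-1}-1$ and $a_0=4^{H-1}$. For fARIMA, $\rho^*=(2H-1)/(3-2H)$ and $a_0=1/(3-2H)$. Both values of $a_0$ lie strictly between $a_*(H)$ and $H$.

## 4 Estimation of the Hurst exponent

Fix $\beta$, $M$ and a range $[H_-,H_+]\subset(1/2,1)$.

### 4.1 Definition and notation

Let $N=\lfloor n/2\rfloor$ and fix an integer $J>\beta/(2-2H_+)$. For an integer scale $K$, define the lag averages

$$T_i=\frac1{4u^2NK}\sum_{t=1}^N\sum_{k=K+1}^{2K}X_d(t)X_d(t+2^ik),\qquad i=0,\dots,J+1.$$

To first order $T_i$ is proportional to $z^i$, where $z=4^{H-1}$. The ratio $T_1/T_0$ therefore estimates $z$.

Rounding adds terms proportional to $z^{ij}$. Their coefficients are random, because the slowly moving level of $X$ changes the local response of the quantizer. We remove these terms, without estimating their coefficients, by a form of Richardson extrapolation. Define $w_i(x)$ and $S(x)$ by

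$$\sum_{i=0}^{J+1}w_i(x)y^i=\prod_{j=0}^J(y-x^j),\qquad S(x)=\sum_{i=0}^{J+1}w_i(x)T_i.$$

Let $\hat z$ be the root of $S$ in $(0,1)$ nearest to $T_1/T_0$, and set $\widehat H(K)=1+\log_4\hat z$. Any quantity that is undefined may be assigned an arbitrary value.

To choose the scale, put $K_\beta=n^{1/(2\beta+1)}$ and

$$K_n(H)=\begin{cases}\min\{K_\beta,\ (n\kappa^2)^{1/(2\beta+3-4H)}\}&H<3/4,\\ \max\{K_\beta,\ \kappa^{-1/(2H-1)}\}&H\ge3/4.\end{cases}$$

Scales are rounded up to powers of two when computing $T_i$. Compute $\widetilde H=1+\log_4(T_1/T_0)$ at scale $K_n(H_-)$ and project it onto $[H_-,H_+]$. The final estimator is $\widehat H=\widehat H(K_n(\widetilde H))$.

### 4.2 The minimax rate

Define

$$\varepsilon_n(H)=\begin{cases}\max\big\{n^{-\beta/(2\beta+1)},\ (n\kappa^2)^{-\beta/(2\beta+3-4H)}\big\}&H\le3/4,\\ \max\big\{n^{-\beta/(2\beta+1)},\ (n\kappa^{1/(2H-1)})^{-1/2}\big\}&H\ge3/4.\end{cases} \tag{3}$$

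**Theorem 4.** *If $a<a_*(H_-)$, then for every $y>0$,*

$$\sup_{H\in[H_-,H_+]}\ \sup_{\rho\in\mathcal P(H,\beta,M)}\mathbb P\big(|\widehat H-H|>y\,\varepsilon_n(H)\big)\le Cy^{-2}+o(1).$$

**Theorem 5.** *Let $\rho_0\in\mathcal P(H,\beta,M/2)$ satisfy (2).*

*(i) Let $a<a_*(H)$ and $H\ne3/4$. There are $c>0$ and $\rho_n\in\mathcal P(H+2c\,\varepsilon_n(H),\beta,M)$ with $\mathrm{TV}(P^n_{\rho_0},P^n_{\rho_n})\le1/2$ for large $n$. Hence, under one of these two laws, any estimator errs by at least $c\,\varepsilon_n(H)$ with probability at least $1/4$. For $H=3/4$ the same holds with $\varepsilon_n(H)/\log^2n$.*

*(ii) Let $a>a_*(H)$. There are a fixed $H'>H$ and a fixed $\rho'\in\mathcal P(H',\beta,M)$ with $\mathrm{TV}(P^n_{\rho_0},P^n_{\rho'})\to0$. Hence no estimator is consistent at both processes.*

The proof also shows that $n^{-\beta/(2\beta+1)}$ is a lower bound when $X$ itself is observed. Rounding therefore costs at most a constant factor whenever

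$$\kappa\ge n^{-(2H-1)/(2\beta+1)}.$$

This includes every fixed grid, where the rate for $\beta=2$ is $n^{-2/5}$.

### 4.3 The discretization of fGn

If the process is known to be fGn, short lags also identify $H$. Let $U_k$ be the number of $t\le n-k$ with $|X_d(t)|=|X_d(t+k)|=\delta$.

**Corollary 2.** *For fGn with $0<a<4^{H-1}$, we have $4\delta^{-2}\log(n/U_1)\to2^{1-2H}$ in probability, so $H$ can be estimated consistently. Two fGn processes whose exponents both satisfy $4^{H-1}<a$ are asymptotically indistinguishable after rounding.*

### 4.4 Discussion

A threshold $a_c$ corresponds to a sample size $\kappa^{-1/a_c+o(1)}$ as the grid coarsens. The three thresholds for fGn compare as follows.

| $H$ | Expected periodogram and DFA function | Semiparametric estimation | Estimation within fGn |
|---|---|---|---|
| 0.60 | 0.2 | 0.5 | 0.574 |
| 0.70 | 0.4 | 0.5 | 0.660 |
| 0.85 | 0.7 | 0.7 | 0.812 |

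At $H=0.6$, the expected periodogram departs appreciably from white noise only after about $\kappa^{-5}$ observations. About $\kappa^{-2}$ observations already suffice to estimate $H$. For $H\ge3/4$ this gap closes, and the loss at $a=2H-1$ is a true loss of semiparametric information.

## 5 Discussion and concluding remarks

### 5.1 Relation to the measurement error literature

Hurvich, Moulines and Soulier (2005), Gloter and Hoffmann (2007) and Szymanski (2022) estimate the Hurst exponent under additive noise. Heuristically, (3) is the rate one expects for a Gaussian signal in white noise with signal-to-noise ratio $\kappa$. The change at $3/4$ parallels the theorem of Cheridito (2001) on Brownian motion plus an independent fractional Brownian motion.

This analogy is not used in the proofs, and it has limits. It would place the white noise threshold at $a_*$, whereas Theorem 3 places it at $a_0$. The difference comes from pairs of nearby exceedances.

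### 5.2 Concluding remarks

We have determined when rounded data reveal long memory, and how accurately they determine its exponent. We have not treated the critical values $a=a_*$ and $a=a_0$. At $H=3/4$ our two bounds differ by a factor of up to $\log^2n$. The choice of scale uses $\beta$ and $\kappa$, which we take as known.

## Appendix A. Distributional properties

Constants $C,c,\nu>0$ may change from line to line and do not depend on $n$. Statements involving $n$ are for large $n$. Set

$$b=\delta/2,\quad p=u^{-1}e^{-u^2/2},\quad G(x)=\frac{\delta[x/\delta]}{2u},\quad Y_t=G(X(t)),\quad\gamma(j)=\mathbb EY_0Y_j.$$

The function $G$ is odd almost everywhere, and $|G(x)|\le(1+|x|/u)\mathbf 1\{|x|\ge b\}$. Under Assumption 1, $u^2=O(\log n)$.

**Lemma 1.** *Let $\Sigma_0\succeq M^{-1}I$ be a block diagonal correlation matrix of size at most four, with blocks $B$ of size one or two. Put $p_B=p$ for a singleton, and $p_B=u^{-2}e^{-u^2/(1+|r|)}$ for a pair with correlation $r$. Suppose*

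$$|h(x)|\le\prod_i(1+|x_i|/u)^4\,\mathbf 1\{|x_i|\ge b\}.$$

*For symmetric $E$ vanishing on the blocks, let $F(E)$ be the mean of $h$ under $N(0,\Sigma_0+E)$. There is $c_0=c_0(M)>0$ such that, when $\max|E_{ij}|\le c_0u^{-2}$, all derivatives of $F$ of order $m\ge0$ are bounded by $C_mu^{2m}\prod_Bp_B$.*

*Proof.* Let $r_i$ be the correlation in the block of $i$, with $r_i=0$ for a singleton. For small $c_0$ we have $\Sigma_0+E\succeq I/(2M)$ and

$$x^\top(\Sigma_0+E)^{-1}x\ge\sum_i\lambda_ix_i^2,\qquad\lambda_i=\frac1{1+|r_i|}-\frac1{4u^2}\in[\tfrac14,1].$$

A derivative of order $m$ of the Gaussian density is the density times a polynomial of degree at most $2m$ with bounded coefficients. It is therefore at most $C_mu^{2m}\prod_i(1+|x_i|/u)^{2m}e^{-\lambda_ix_i^2/2}$. Integrate each coordinate, using

$$\int_b^\infty(1+x/u)^ke^{-\lambda_ix^2/2}dx\le C_ku^{-1}e^{-\lambda_iu^2/2}.\qquad\square$$

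Put $\bar g=\mathbb E\,X(0)Y_0$. Then

$$\gamma(0)\asymp p,\qquad\bar g\asymp pu,\qquad\kappa=\bar g^2/\gamma(0)\asymp pu^2. \tag{A.1}$$

The upper bounds on $\gamma(0)$ and $\bar g$ follow from Lemma 1. For the lower bounds, note that $xG(x)\ge0$. Moreover $|G|\ge1$ on $|x|>b$ if $b\ge1$, and $|G|\ge1/2$ on $|x|\ge2$ otherwise.

As a function of $\rho(j)$, the covariance $\gamma(j)$ vanishes at zero and has derivative $\bar g^2$ there. Lemma 1 with two singletons gives

$$\gamma(j)=\bar g^2\rho(j)\big(1+O(u^2|\rho(j)|)\big)\qquad\text{if }|\rho(j)|\le c_0u^{-2}. \tag{A.2}$$

Now let $\rho$ be $M$-nondegenerate and $O(k^{-\alpha})$. Put $p_0=p$ and $p_j=u^{-2}e^{-u^2/(1+|\rho(j)|)}$ for $j\ne0$, so that $|\gamma(j)|\le Cp_j$.

For $|j|>Cu^{2/\alpha}$, formula (A.2) applies and $p_j\le Cp^2$. At the remaining nonzero lags $|\rho(j)|\le1-1/M$, so their $p_j$ sum to at most $Cpe^{-cu^2}$. Hence

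$$\sum_{0<|j|\le m}|\gamma(j)|\le C\big(pe^{-cu^2}+p^2u^2m^{1-\alpha}\big),\qquad\sum_{|j|\le m}p_j\le C(p+p^2m). \tag{A.3}$$

## Appendix B. Proofs for Section 3

**Proof of Proposition 1.** By (A.1) and (A.3), the sum is at most $C(e^{-cu^2}+\kappa n^{2H-1})$. By (A.2), the lags in $(n/2,n)$ contribute at least $c\kappa n^{2H-1}$. $\square$

Let $P_\Sigma$ be the law of the rounded $N(0,\Sigma)$ vector. For symmetric $\Delta$ with zero diagonal, define the Fisher information

$$\mathcal I(\Sigma;\Delta)=\sum_y\frac{\dot P(y)^2}{P_\Sigma(y)},\qquad\dot P(y)=\frac d{d\theta}P_{\Sigma+\theta\Delta}(y)\Big|_{\theta=0}.$$

Its square root is a seminorm in $\Delta$. Along a smooth path of positive definite correlation matrices, Cauchy–Schwarz and Minkowski's inequality give

$$\mathrm{TV}(P_{\Sigma_0},P_{\Sigma_\theta})\le\big\|\sqrt{P_{\Sigma_0}}-\sqrt{P_{\Sigma_\theta}}\big\|_2\le\frac12\int_0^\theta\mathcal I(\Sigma_v;\dot\Sigma_v)^{1/2}\,dv. \tag{B.1}$$

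**Lemma 2.** *For a correlation matrix $\Sigma\succeq M^{-1}I$,*

$$\text{(a)}\ \ \mathcal I(\Sigma;\Delta)\le\tfrac12\operatorname{tr}\big[(\Sigma^{-1}\Delta)^2\big],\qquad\text{(b)}\ \ \mathcal I(\Sigma;\Delta)\le C_Mu^2\sum_{s<t}\Delta_{st}^2e^{-u^2/(1+|\Sigma_{st}|)}.$$

*Proof.* The right side of (a) is the Fisher information of the unrounded vector, and rounding cannot increase it.

For (b), put $\sigma^2=1/(2M)$. Write the Gaussian vector as $X=Z+\sigma\xi$, with $Z\sim N(0,\Sigma-\sigma^2I)$ independent of $\xi\sim N(0,I)$. Let $Y$ be the vector of indices of the bins containing the coordinates of $X$. Let $q_j(x)$ be the probability that $x+\sigma\xi_1$ falls in bin $j$. Then $P_\Sigma(y)=\mathbb E\prod_tq_{y_t}(Z_t)$.

For smooth $\Phi$ with bounded derivatives, the Gaussian interpolation formula (Price (1958)) states that the derivative of $\mathbb E\Phi(Z)$ in the covariance direction $\Delta$ is $\sum_{s<t}\Delta_{st}\mathbb E\,\partial_s\partial_t\Phi(Z)$. Thus

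$$\dot P(y)=\mathbb E[V\,\mathbf 1\{Y=y\}],\qquad V=\sum_{s<t}\Delta_{st}\lambda_s\lambda_t,\qquad\lambda_t=\frac{q'_{Y_t}(Z_t)}{q_{Y_t}(Z_t)}.$$

Given $Z$, the $\lambda_t$ are independent and centered, with variances $\iota(Z_t)$, where $\iota=\sum_jq_j'^2/q_j$. The products in $V$ are therefore orthogonal, whatever the dependence in $Z$. It follows that

$$\mathcal I(\Sigma;\Delta)=\mathbb E\big(\mathbb E[V\mid Y]\big)^2\le\sum_{s<t}\Delta_{st}^2\,\mathbb E[\iota(Z_s)\iota(Z_t)]. \tag{B.2}$$

We next show that

$$\sigma^2\iota(x)\le2\,\mathbb E\big[(1+\xi_1^2)\mathbf 1\{|x+\sigma\xi_1|\ge b\}\big]. \tag{B.3}$$

We have $\sigma q_j'(x)=\mathbb E[\xi_1\mathbf 1\{x+\sigma\xi_1\in\text{bin }j\}]$. By Cauchy–Schwarz, $\sigma^2\iota\le1$, which proves (B.3) when $q_0(x)<1/2$.

Suppose $q_0(x)\ge1/2$, and let $Q=\mathbb E[\xi_1^2\mathbf 1\{|x+\sigma\xi_1|\ge b\}]$. The bins $j\ne0$ contribute at most $Q$ to $\sigma^2\iota$. Since $q_0'=-\sum_{j\ne0}q_j'$, the zero bin contributes at most $Q(1-q_0)/q_0\le Q$. This proves (B.3).

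Consequently

$$\mathbb E[\iota(Z_s)\iota(Z_t)]\le C\,\mathbb E\big[(1+\xi_s^2)(1+\xi_t^2)\mathbf 1\{|X_s|,|X_t|\ge b\}\big].$$

Given $(X_s,X_t)=x$, the pair $(\xi_s,\xi_t)$ is Gaussian with mean $O(|x|)$ and covariance at most $I$. We may therefore replace the polynomial factor by $C(1+|x|)^4$. Lemma 1 bounds the result by $Cu^2e^{-u^2/(1+|\Sigma_{st}|)}$. Insert this in (B.2). $\square$

**Proof of Theorem 1.** Apply (B.1) and Lemma 2(b) along the segment from $\Sigma$ to $\Sigma'$. $\square$

**Proof of Corollary 1.** Only $n^{o(1)}$ lags have a correlation larger than $u^{-2}$ in modulus. Their contribution to the bound in Theorem 1 is at most $n^{1-2a/(1+r)+o(1)}$. The other lags contribute at most $n^{1-2a+o(1)}(1+n^{1-2\alpha'})$. Both bounds tend to zero. $\square$

**Proof of Theorem 2.** (i) Use Lemma 4 below at scale $K_n(H)$, together with (C.1). Neither depends on the present theorem. They show that $T_0/\tau$ tends in probability to $1$ under $\rho$ and to $0$ under $\rho'$.

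(ii) Choose a fixed $K$ with $\sup_{k>K}|\rho(k)|<2a-1$, and let $L=4MK^2$. Define $\rho'(k)=\rho(k)$ for $|k|\le K$, and $\rho'(k)=\rho(k)(1-|k|/L)_+$ otherwise.

By the Schur product theorem, the sequence $\rho(k)(1-|k|/L)_+$ is $M$-nondegenerate. Its Toeplitz matrices differ from those of $\rho'$ by at most $2K^2/L=1/(2M)$ in operator norm. So $\rho'$ is a nondegenerate autocorrelation, and Corollary 1 applies with $\alpha'=\alpha$. $\square$

**Lemma 3.** *Let $\rho\in\mathcal P(H,\beta,M)$, fix $k\geq1$, and put $r=|\rho(k)|$. If $0<a<(1+r)/2$, then $\log U_k/\log n\to1-2a/(1+r)$ in probability.*

*Proof.* Let $q$ be the probability of each event counted by $U_k$. Lemma 1 bounds $q$ from above. For a lower bound, integrate the density over a unit square at the corner $(b,\pm b)$, with the sign of $\rho(k)$. Together these give

$$q=e^{-b^2/(1+r)+O(b)}=n^{-2a/(1+r)+o(1)}.$$

Fix $0<\nu<1-2a/(1+r)$, and consider two such events at distance greater than $n^\nu$. On $[-3b,3b]^4$, the joint density of the four variables is the product of the two bivariate densities times $1+O(b^2n^{-\nu\alpha})$. Hence

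$$\operatorname{Var}U_k\le Cn^{1+\nu}q+o(n^2q^2)=o(n^2q^2),$$

and $U_k/(nq)\to1$ in probability. $\square$

**Proof of Theorem 3.** For $a>a_0$, apply Corollary 1 with $r=\rho^*$. For $a<a_*$, apply Theorem 2(i).

In the remaining case, $1/2\le a<(1+\rho^*)/2$. Choose $k$ with $|\rho(k)|=\rho^*>0$. Under white noise $\mathbb EU_k\le n^{1-2a+o(1)}$. By Lemma 3 and Markov's inequality, $U_k$ separates the two laws. $\square$

## Appendix C. Proofs for Section 4

### C.1 The upper bound

Put

$$R(K,H)=K^{-\beta}+\sqrt{K/n}\,\big(1+\kappa^{-1}K^{1-2H}\big).$$

We have $\varepsilon_n(H)=K_n(H)^{-\beta}$ for $H<3/4$, and $\varepsilon_n(H)=\sqrt{K_n(H)/n}$ for $H\ge3/4$. If $a<a_*(H_-)$, direct substitution gives, uniformly in $H\in[H_-,H_+]$,

$$n^\nu\le K_n(H)\le n^{1-\nu},\qquad R(K_n(H),H)\le3\varepsilon_n(H)\le n^{-\nu}. \tag{C.1}$$

Define

$$\eta=u^2K^{-\alpha},\qquad\tau=\bar g^2AK^{-1}\sum_{k=K+1}^{2K}k^{-\alpha}\asymp p^2\eta.$$

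**Lemma 4.** *Uniformly over $H\in[H_-,H_+]$, $\rho\in\mathcal P(H,\beta,M)$ and $n^\nu\le K\le n^{1-\nu}$, writing $R=R(K,H)$,*

$$\text{(i)}\ \ \mathbb E(T_i/\tau-z^i)^2\le C\big(R^2+\eta^2+(K/n)^\alpha\big),\qquad\text{(ii)}\ \ \mathbb E(S(z)/\tau)^2\le CR^2.$$

*(iii) Under a fixed nondegenerate, finitely supported $\rho'$, and with the same $\tau$ and $R$, we have $\mathbb E(T_0/\tau)^2\le CR^2$.*

*Proof.* Write $k'=2^ik$ and $l'=2^{i'}l$. By stationarity,

$$\mathbb ET_iT_{i'}=\frac1{NK^2}\sum_{k,l=K+1}^{2K}\ \sum_{|s|<N}\Big(1-\frac{|s|}N\Big)\,\mathbb E\,Y_0Y_{k'}Y_sY_{s+l'}. \tag{C.2}$$

Put $\Lambda=2^{J+4}$. We split the sum at $|s|=\Lambda K$.

*Step 1: near terms.* Consider the two pairings

$$\{0,s\},\{k',s+l'\}\qquad\text{and}\qquad\{0,s+l'\},\{k',s\}.$$

Any pair from the first shares a time with any pair from the second, and their other two times are more than $K$ apart. So in at least one pairing both distances are at least $K/2$.

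Use the other pairing as the blocks of Lemma 1. Two coinciding times count as a singleton carrying the function $G^2$. All correlations between the blocks are $O(K^{-\alpha})$.

Changing the signs of the variables in one block shows that $F(E)=F(-E)$, so $F$ has no linear term. If the blocks have lags $j_1,j_2$, the fourth moment is thus

$$\gamma(j_1)\gamma(j_2)+O(\eta^2p_{j_1}p_{j_2}).$$

With $\mu(j)=|\gamma(j)|+C\eta p_j$, we obtain

$$|\mathbb EY_0Y_{k'}Y_sY_{s+l'}|\le\mu(s)\mu(s+l'-k')+\mu(s+l')\mu(s-k').$$

For fixed $k$, the two lags in either product determine $(s,l)$. By (A.3), $\sum_{|j|\le2\Lambda K}\mu(j)\le C(p+p^2\eta K)$. The terms of (C.2) with $|s|\le\Lambda K$ therefore have total absolute value at most

$$\frac{C(p+p^2\eta K)^2}{nK}\le C\tau^2\,\frac Kn\Big(1+\frac1{\kappa K^{2H-1}}\Big)^2\le C\tau^2R^2. \tag{C.3}$$

This step used only nondegeneracy and $\rho(k)=O(k^{-\alpha})$. Under $\rho'$ the remaining terms vanish, because $Y_0$ is centered and independent of the other three variables. This proves (iii).

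*Step 2: far terms.* By symmetry take $s>\Lambda K$. Write $\tilde\rho=u^2\rho$ and $(d_1,\dots,d_4)=(0,l',-k',l'-k')$, so that $|d_m|\le s/4$. All six correlations are $O(K^{-\alpha})$. Lemma 1 with four singletons gives

$$\mathbb EY_0Y_{k'}Y_sY_{s+l'}=p^4\mathcal F\big(\tilde\rho(k'),\tilde\rho(l');y(s)\big),\qquad y_m(s)=\tilde\rho(s+d_m).$$

Here $\mathcal F$ depends only on $G$. Its derivatives of each order are bounded on $[-c_0,c_0]^6$, uniformly in $\delta$. Since $G$ is odd, $\mathcal F(r,r';y)=\mathcal F(r,r';-y)$.

In particular,

$$|\operatorname{Cov}(Y_0Y_{k'},Y_sY_{s+l'})|\le Cp^4|y(s)|^2\le C\tau^2(K/s)^\alpha.$$

The far terms thus contribute at most $C\tau^2(K/n)^\alpha$ to $\operatorname{Var}T_i$. By (C.3), the near terms contribute at most $C\tau^2R^2$; subtracting their means costs only $C\tau^2K/n$. By (1) and (A.2), $\mathbb ET_i=\tau z^i(1+O(K^{-\beta}+\eta))$. This proves (i).

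*Step 3: cancellation.* Put $w_i=w_i(z)$ and $x(s)=u^2As^{-\alpha}$. For $h\in C^{J+1}[-c_0,c_0]$ and $K<k\le2K$,

$$\Big|\sum_iw_i\,h(\tilde\rho(2^ik))\Big|\le C\|h\|_{C^{J+1}}\,\eta K^{-\beta}. \tag{C.4}$$

To see this, replace $\tilde\rho(2^ik)$ by $x(k)z^i$, which changes the argument by $O(\eta K^{-\beta})$. The weights annihilate the Taylor polynomial of $h$ of degree $J$, since $\sum_iw_iz^{ij}=0$ for $0\le j\le J$. The remainder is of order $\eta^{J+1}$, and $\eta^J\le K^{-\beta}$ by the choice of $J$.

By (1), the points $y(s)$ and $\tilde\rho(s)\mathbf 1$ both lie within $C\eta(K/s+K^{-\beta})$ of $x(s)\mathbf 1$. Taylor's formula gives

$$\begin{aligned}\mathcal F(r,r';y(s))={}&\mathcal F(r,r';\tilde\rho(s)\mathbf 1)+\sum_{m=1}^4\partial_{y_m}\mathcal F(r,r';x(s)\mathbf 1)\big(\tilde\rho(s+d_m)-\tilde\rho(s)\big)\\&+O\big(\eta^2(K^2/s^2+K^{-2\beta})\big).\end{aligned}$$

Multiply by $w_iw_{i'}(1-s/N)$, and sum over $i,i'$ and $\Lambda K<s<N$. We treat the three terms in turn.

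- For the first term, apply (C.4) in $r'$ to $\mathcal F$ and its derivatives in $r$, and then apply it in $r$. Each $s$ contributes $O(\eta^2K^{-2\beta})$.
- For the second term, evenness gives $\partial_{y_m}\mathcal F(r,r';0)=0$. Since $x(s)$ is monotone, the sequence $(1-s/N)\partial_{y_m}\mathcal F(r,r';x(s)\mathbf 1)$ has supremum and total variation $O(\eta)$. The partial sums of $\tilde\rho(s+d_m)-\tilde\rho(s)$ telescope and are $O(K\eta)$. Abel summation bounds the total by $CK\eta^2$.
- The third term sums to $O(\eta^2(K+nK^{-2\beta}))$.

By (C.2), the far terms contribute at most $Cp^4\eta^2(K/n+K^{-2\beta})$ to $\mathbb ES(z)^2$. Together with (C.3), this proves (ii). $\square$

**Proof of Theorem 4.** First let $K\in[n^\nu,n^{1-\nu}]$ be deterministic, with $R(K,H)\le n^{-\nu}$. By Lemma 4(i), the coefficients of the polynomial $S(x)/\tau$ converge in probability to those of

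$$\Pi(x)=\prod_{j=0}^J(z-x^j).$$

We have $\Pi(z)=0$ and $|\Pi'(z)|=\prod_{j\ne1}|z-z^j|\ge c$. With probability tending to one, there is thus an interval of fixed length centered at $z$ on which $|S'|\ge c\tau/2$ and $S$ has exactly one root.

That root and $T_1/T_0$ both converge to $z$, so the root is $\hat z$. The mean value theorem gives $|\hat z-z|\le C|S(z)|/\tau$. By Lemma 4(ii),

$$\mathbb P\big(|\widehat H(K)-H|>yR(K,H)\big)\le Cy^{-2}+o(1), \tag{C.5}$$

uniformly over the class.

The function $R(K,H)$ decreases in $H$. So (C.1) and Lemma 4(i), applied at scale $K_n(H_-)$, show that $|\widetilde H-H|\le1/\log n$ with probability tending to one.

On each side of $3/4$, the function $h\mapsto\log K_n(h)$ is Lipschitz with constant $O(\log n)$. On the event just described, the selected power of two therefore belongs to a deterministic set of bounded size.

The functions $\log R(K,h)$ and $\log\varepsilon_n(h)$ have Lipschitz constant $O(\log n)$ on all of $[H_-,H_+]$. By (C.1), every scale in that set satisfies $R(K,H)\le C\varepsilon_n(H)$. A union bound in (C.5) finishes the proof. $\square$

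### C.2 The lower bound

We perturb $\rho_0$ without changing its short lags. Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. For $1\le K'\le K$ and $\theta\ge0$, put

$$\Delta_\theta(x)=Ax^{-\alpha}\big((x/K)^\theta-1\big)\psi(x/K'),\qquad\rho_\theta(k)=\rho_0(k)+\Delta_\theta(|k|),\qquad\ell=1+\log(K/K').$$

**Lemma 5.** *Let $\rho_0$ be as in Theorem 5. There is $c_1\in(0,\alpha/2)$ such that $\theta\ell(K')^\beta\le c_1$ implies*

$$\rho_\theta\in\mathcal P(H+\theta/2,\beta,M),\qquad\Sigma_n(\rho_\theta)\succeq\tfrac12\Sigma_n(\rho_0)\ \text{ for all }n.$$

*Proof.* The sequence $v(k)=(1+|k|)^{-\alpha}$ has spectral density at most $C|\omega|^{\alpha-1}$. This follows by splitting its Fourier series at $k=1/|\omega|$ and summing the tail by parts. By (2), a small fixed $\zeta>0$ satisfies $\Sigma_n(\rho_0-\zeta v)\succeq\frac12\Sigma_n(\rho_0)$.

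For $x\ge2K'$,

$$\Delta_\theta''(x)=Ax^{-\alpha-2}\big[(\alpha-\theta)(\alpha+1-\theta)(x/K)^\theta-\alpha(\alpha+1)\big]\ge-C\theta\ell\,x^{-\alpha-2},$$

because $(x/K)^\theta\ge1-\theta\ell$. On $[K',2K']$ we have $|\Delta_\theta''(x)|\le C\theta\ell x^{-\alpha-2}$, and below $K'$ the function vanishes.

For small $c_1$, the function $\zeta v+\Delta_\theta$ is therefore convex on $[0,\infty)$ and tends to zero. By Pólya's criterion, its even extension is positive semidefinite. This proves the matrix inequality, and hence $M$-nondegeneracy.

It remains to check (1), with exponent $\alpha-\theta$ and constant $A_\theta=AK^{-\theta}$. Since $\theta\log K\le Cc_1$, we have $A/2\le A_\theta\le A$. Also,

$$\rho_\theta(k)-A_\theta k^{-\alpha+\theta}=\big(\rho_0(k)-Ak^{-\alpha}\big)-Ak^{-\alpha}\big((k/K)^\theta-1\big)\big(1-\psi(k/K')\big).$$

The first term is at most $(M/2)k^{-\alpha-\beta}$ in modulus. The second vanishes for $k\ge2K'$. For smaller $k$,

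$$|(k/K)^\theta-1|\le C\theta\ell(K'/k)^\beta\le Cc_1k^{-\beta}.$$

Taking $c_1$ small completes the proof. $\square$

**Proof of Theorem 5.** (i) Write $\varepsilon=\varepsilon_n(H)$ and $K=K_n(H)$, so that $K^\beta\ge1/\varepsilon$. Let $K'$ be the largest solution in $[1,K]$ of

$$(K')^\beta\big(1+\log(K/K')\big)=1/\varepsilon.$$

By (C.1), a solution exists and $K'\ge n^\nu$. If $K^\beta=1/\varepsilon$, then $K'=K$. Lemma 5 applies for $0\le\theta\le c_1\varepsilon$. Write $\Sigma=\Sigma_n(\rho_\theta)$.

Take a smooth dyadic partition of unity $\varphi(x/m)$, $m=1,2,4,\dots$, with $\varphi$ supported in $[1/2,2]$. Let $\Delta^{(m)}$ be the Toeplitz matrix of the sequence $\partial_\theta\Delta_\theta(|k|)\,\varphi(|k|/m)$. Only scales $K'/2\le m\le2n$ contribute.

Put $\ell_m=1+|\log(m/K)|$. Since $\theta\log n\to0$, the function defining $\Delta^{(m)}$ has $j$th derivative $O(\ell_mm^{-\alpha-j})$ for $j=0,1,2$. We bound its information in two ways.

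*First bound.* At the lags involved, $|\rho_\theta(k)|\le u^{-2}$. Lemma 2(b) and (A.1) give

$$\mathcal I(\Sigma;\Delta^{(m)})\le C\kappa^2nm^{1-2\alpha}\ell_m^2. \tag{C.6}$$

*Second bound.* Let $\mathsf T(g)$ denote the $n\times n$ Toeplitz matrix with symbol $g$. Two summations by parts show that the symbol of $\Delta^{(m)}$ is bounded in modulus by

$$g(\omega)=C\ell_mm^{1-\alpha}(1+m|\omega|)^{-2}.$$

Put $B=\Sigma^{-1/2}\Delta^{(m)}\Sigma^{-1/2}$ and $\Xi=\Sigma^{-1/2}\mathsf T(g)\Sigma^{-1/2}$. Then $-\Xi\preceq B\preceq\Xi$. Evaluating in an eigenbasis of $B$ gives $\operatorname{tr}B^2\le\|\Xi\|\operatorname{tr}\Xi$.

By (2) and Lemma 5, $\Sigma\succeq c\,\mathsf T(|\omega|^{\alpha-1})$. Hence

$$\|\Xi\|\le C\sup_\omega g(\omega)|\omega|^{1-\alpha}\le C\ell_m.$$

For the trace we use $\mathsf T(f)^{-1}\preceq\mathsf T(1/f)$. This follows from Parseval's identity and $x^\top\mathsf T(f)^{-1}x=\sup_y(2x^\top y-y^\top\mathsf T(f)y)$.

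The $n$th Fejér mean of $|\omega|^{1-\alpha}$ is at most $C(|\omega|^{1-\alpha}+n^{\alpha-1})$, since this function is Hölder of order $1-\alpha$. Therefore

$$\operatorname{tr}\Xi\le C\operatorname{tr}\big[\mathsf T(|\omega|^{1-\alpha})\mathsf T(g)\big]\le Cn\int_{-\pi}^\pi g(\omega)\big(|\omega|^{1-\alpha}+n^{\alpha-1}\big)d\omega\le C\ell_m\frac nm.$$

Lemma 2(a) now gives

$$\mathcal I(\Sigma;\Delta^{(m)})\le C\ell_m^2\,n/m. \tag{C.7}$$

*Summation.* By (C.6), (C.7) and the triangle inequality,

$$\mathcal I(\Sigma;\dot\Sigma)^{1/2}\le C\sum_m\ell_m\sqrt{n/m}\,\min\{1,\kappa m^{1-\alpha}\}.$$

There are three cases.

- If $K=K_\beta$, then $K'=K$. The first entry of the minimum bounds the sum by $C\sqrt{n/K}=C/\varepsilon$. This case uses only the information in the unrounded data.
- If $H<3/4$ and $K<K_\beta$, then again $K'=K$. Since $\alpha>1/2$, the second entry bounds the sum by $C\kappa\sqrt n\,K^{1/2-\alpha}=CK^\beta=C/\varepsilon$.
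- If $H\ge3/4$ and $K>K_\beta$, then $\kappa K^{1-\alpha}=1$. The summand equals $\varepsilon^{-1}\ell_m\min\{(K/m)^{1/2},(m/K)^{1/2-\alpha}\}$. The sum is $O(1/\varepsilon)$ for $H>3/4$, and $O(\log^2n/\varepsilon)$ for $H=3/4$.

Take $\theta=4c\varepsilon$ with $c$ small, dividing by $\log^2n$ when $H=3/4$. Then (B.1) bounds the total variation distance by $1/2$.

An estimator defines a test between the two laws by choosing the nearer exponent. The two error probabilities of any test sum to at least $1-\mathrm{TV}\ge1/2$, which proves the claim about estimators.

(ii) Choose a fixed $K=K'$ with $2MK^{-\alpha/2}<2a-1$. Then choose a fixed $\theta>0$ with $\theta K^\beta\le c_1$ and $\theta<a-(2H-1)$.

By Lemma 5, $\rho_\theta\in\mathcal P(H+\theta/2,\beta,M)$. The sequences $\rho_0$ and $\rho_\theta$ agree at lags up to $K$, and both are bounded by $2Mk^{-\alpha+\theta}$. Corollary 1 applies with $\alpha'=\alpha-\theta$ and $r=2MK^{-\alpha/2}$. $\square$

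**Proof of Corollary 2.** Apply Lemma 3 with $k=1$ and $1+r=2^{2H-1}$. The second assertion follows from Theorem 3 and the triangle inequality. $\square$

## Appendix D. Sign process

Take $G(x)=\operatorname{sign}(x)$, $b=0$, $u=1$ and $\kappa=2/\pi$. The function $G$ is odd and satisfies the bound of Appendix A, and (A.1) holds. Inequality (B.3) follows from $\sigma^2\iota\le1$.

The proofs of Theorems 4 and 5(i) therefore apply with $a=0$. The signs alone determine $H$ at the minimax rate $n^{-\beta/(2\beta+1)}$, for every $H\in(1/2,1)$.
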